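\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\One}{\textsc{OnePrice}}
\newcommand{\Priv}{\textsc{PrivAuc}}

\title{Private and Truthful Securities Lending with a Single Price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of lending a limited stock of identical shares to clients
with sensitive demands, when payments cannot be used to elicit those demands.
Diana, Kearns, Neel, and Roth used a private ascending auction to obtain joint
differential privacy, approximate optimality, and approximate dominant-strategy
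truthfulness at once. We give a short proof of this result in which the auction
is replaced by one draw of a virtual price. The proof follows a single quantity,
the value of the unsold supply at that price. It bounds the lost welfare, and no
client can move it by more than one, however many shares she wants. Our rule
needs no stronger assumptions on the market, satisfies pure joint differential
privacy, and is approximately truthful for every client. Finally, we recover the
guarantees for the multi-round game by the same argument.
\end{abstract}

\section{Introduction}

We study a lender who has $V$ shares of a stock and $n$ clients who would like to
borrow them in order to sell short. The lender earns a flat fee on each share that
is actually used, and so wants to direct shares to the clients who will use them.
Two things stand in the way. Because the fee is fixed, exaggerated requests
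cannot be deterred by charging for them. And because a client's demand reveals her
trading plans, she does not want it to be inferable from what her competitors
receive.

The main result of Diana, Kearns, Neel, and Roth \cite[Theorems 4 and 5]{DKNR} is
that in a large enough market there is an allocation rule that is jointly
differentially private, approximately optimal, and approximately truthful. Their
rule, \Priv, is an ascending auction driven by a noisy running count of bids. Its
analysis needs an error bound for the private counter, upper and lower bounds on
the number of shares outstanding, a bound on the cost of holding back supply, a
bound on the number of rounds, and an approximate equilibrium argument. Clients
who are still bidding when the auction stops must be treated separately, and the
truthfulness guarantee excludes some clients for this reason.

Here we prove the result without any dynamics. We draw one virtual price $p$,
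which nobody pays, and give each client the shares she values at $p$ or more. The
apparent obstacle is that one client can move the total demand $D(p)$ by as much
as the whole supply. The remedy is to measure demand in money instead of shares.
Values are scaled to $[0,1]$ and no client would spend more than her value, so
one client moves $p\,(V-D(p))$ by at most $1$. By weak duality, the same quantity
bounds the welfare lost at price $p$. It remains to pick privately a price at
which it is small and nonnegative. We obtain the following.

\begin{itemize}
\item The resulting rule, \One, is $\eps$-jointly differentially private. Once
$\min(n,V)$ exceeds $1/(\eps\rho)$ by a logarithmic factor, with high probability
it is feasible and loses at most $\rho\min(n,V)$ in total welfare
(Theorem~\ref{thm:main}).
\item No client can raise her expected payoff by more than a factor $e^\eps$ by
misreporting (Theorem~\ref{thm:truth}).
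\item We recover the guarantees of \cite[Theorems 4 and 5]{DKNR} over their whole
range of parameters (Corollary~\ref{cor}). Those theorems are phrased as
properties of \Priv. We attain the guarantees with a different rule, and make no
claim about \Priv\ itself.
\item Running \One\ in every round gives the guarantees of
\cite[Theorems 6 and 7]{DKNR} for adaptive clients (Theorem~\ref{thm:multi}).
\end{itemize}

The one-round proofs use no outside result. The multi-round proof uses the
advanced composition theorem, as does that of \cite{DKNR}.

\subsection{Related Work}

The closest work is \cite{DKNR}, from which we take the model, the reduction to
valuations with diminishing marginal returns, and the insight that privacy keeps
a repeated mechanism truthful. Their auction adapts that of Hsu et al.\
\cite{HHRRW}, which combines the ascending auction of \cite{KC} with the counters
of \cite{CSS}. Joint differential privacy is due to \cite{KPRU}, and obtaining it
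from privately computed prices is the \emph{billboard} argument of \cite{HHRRW}.
Our truthfulness proofs follow the pattern of \cite{MT,HHRRW,DKNR}: honesty is
best at fixed prices, and one client barely affects the prices. Private packing
algorithms \cite{HHRW,HZ18,HZ19} also bound welfare by duality. They handle many
resources, through a sequence of noisy price updates.

We draw our price from the exponential mechanism of McSherry and Talwar \cite{MT},
who already applied it to pricing, with a score in the style of private quantile
selection \cite{Smi}. Allocation by a private threshold is known for agents who
want \emph{one} unit. The call auction of \cite{DEK} uses the exponential
mechanism to choose a price and then to choose cutoffs on agents' indices that
break ties; our tie-breaking folds these choices into one. Jacobsen and Kohli
\cite{JK} allocate aid by a private threshold on perturbed scores. These methods
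rely on counts of sensitivity one. Applied directly to clients who want up to $U$
shares, they would require a supply that grows with $U$, whereas the hypotheses of
\cite{DKNR} do not involve $U$. The step we add is to weight the count by the price.

\section{Model}

We recall the setting of \cite{DKNR} for one round, and turn to many rounds in
Section~\ref{sec:multi}.

\subsection{Definitions}

\paragraph{Basic Model:}
Client $i\in\{1,\dots,n\}$ has a valuation $v_i:\{0,\dots,U\}\to[0,1]$ with
\emph{diminishing marginal returns}: the marginal values
$m_{ij}=v_i(j)-v_i(j-1)$ are nonincreasing in $j$. An allocation
$S=(s_1,\dots,s_n)\in\{0,\dots,U\}^n$ is \emph{feasible} if $\sum_i s_i\le V$. Its
welfare is $W(S)=\sum_i v_i(s_i)$, and $\OPT$ is the largest welfare of a feasible
allocation. Our privacy and welfare bounds hold for all such valuations.

Truthfulness concerns the \emph{lending model}, in which the valuations arise as
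follows. Client $i$ has a true demand $u_i\in\{0,\dots,U\}$, drawn from a known
prior, and her payoff from $s$ shares is $\min(s,u_i)$. She chooses a strategy
$Q_i(r\mid u)$, known to the lender, and sends a request
$r_i\sim Q_i(\cdot\mid u_i)$. The lender forms a posterior on her demand and sets
\begin{equation}\label{eq:val}
v_i(s)=\tfrac1U\,\E[\min(s,u)\mid r_i],
\qquad\text{so that}\qquad
m_{ij}=\tfrac1U\Pr[u\ge j\mid r_i].
\end{equation}
Thus $U\cdot W(S)$ is the expected number of shares used. The \emph{truthful}
strategy $Q^*$ always requests $u_i$, and its posterior is the point mass at $u_i$.
With $u_i$ and the other clients' strategies and requests fixed, we write
$\Pi_i(Q_i)$ for client $i$'s expected payoff.

\paragraph{Privacy:}
Two inputs are \emph{$i$-neighbors} if only client $i$'s data differ between them.

\begin{definition}[\cite{KPRU}]
A rule $A$ is $(\eps,\delta)$-jointly differentially private (JDP) if, for all
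$i$, all $i$-neighbors $v,v'$, and all sets $B$ of allocations to the other clients,
\[
\Pr[A(v)_{-i}\in B]\le e^\eps\Pr[A(v')_{-i}\in B]+\delta .
\]
When $\delta=0$ we call the rule $\eps$-JDP.
\end{definition}

Throughout, $\eps>0$, $\beta\in(0,1)$, and $\rho\in(0,1]$ are the privacy,
confidence, and accuracy parameters.

\section{Allocating at a Fixed Price (Without Privacy)}\label{sec:fixed}

\subsection{Bids and Welfare}

Many marginal values may be equal, so we first round them and break ties by index.
Let $K=\lceil 6V/\rho\rceil$, $N=nVK$, and $\eta=1/N$. For $1\le j\le\min(U,V)$,
client $i$'s \emph{bid} for her $j$th share is
\begin{equation}\label{eq:bid}
b_{ij}=\frac{\lfloor K m_{ij}\rfloor}{K}-\bigl((i-1)V+j\bigr)\eta .
\end{equation}
The subtracted term lies in $(0,1/K]$, so $m_{ij}-2/K<b_{ij}<m_{ij}\le1$. The
integers $Nb_{ij}$ are distinct modulo $nV$, so the bids are distinct multiples
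of $\eta$. Each client's bids decrease in $j$.

At a price $p\ge0$ we accept all bids of at least $p$. Write
\[
d_i(p)=\#\{j: b_{ij}\ge p\},\qquad
S(p)=(d_1(p),\dots,d_n(p)),\qquad
D(p)=\sum_i d_i(p).
\]
Client $i$'s accepted bids are her first $d_i(p)$. The next two lemmas are the two
properties of $p\,(V-D(p))$ described in the introduction. All proofs are in the
Appendix.

\begin{lemma}[Spending]\label{lem:spend}
For every client $i$ and price $p\ge0$, we have $0\le p\,d_i(p)\le1$.
\end{lemma}

\begin{lemma}[Unsold Supply]\label{lem:dual}
For every price $p\ge0$, we have $\OPT-W(S(p))\le p\,(V-D(p))+2V/K$.
\end{lemma}

\subsection{Truthfulness}

A truthful client already bids as high as possible on every share she can use.

\begin{lemma}\label{lem:fixed}
In the lending model, fix $p$ and $u_i$. Among all posteriors on client $i$'s
demand, the point mass at $u_i$ maximizes her payoff $\min(d_i(p),u_i)$.
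\end{lemma}

\section{Single-Price Formulation}\label{sec:private}

\subsection{Private Price}

Define
\[
h(p)=p\,\bigl(V+1-D(p)\bigr).
\]
This is the value of the unsold supply with one share added, so that for $p>0$ the
allocation $S(p)$ is feasible exactly when $h(p)>0$. Algorithm~\ref{alg} looks for
a price at which $h$ crosses a safety margin $\Delta$ from below. The function $h$
need not be monotone, and any crossing will do.

\begin{algorithm}[h]
\caption{\One$(\eps,\beta,\rho)$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} valuations $v_1,\dots,v_n$ and supply $V$.
\State Form the bids \eqref{eq:bid}, and set $\Delta=\frac2\eps\ln\frac{N}{\beta\rho}$.
\State For $p\in P=\{\eta,2\eta,\dots,1\}$, let
$c(p)=\max\{h(p-\eta)-\Delta,\ \Delta-h(p)\}$.
\State Draw $p\in P$ with probability proportional to the weight $e^{-\eps c(p)/2}$.
\State \textbf{Output:} $S(p)$.
\end{algorithmic}
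\end{algorithm}

The grid $P$ has $N\le 7nV^2/\rho$ points, and all weights can be computed in one
pass over it.

\begin{theorem}[Privacy and Optimality]\label{thm:main}
Changing one client's valuation changes the probability of each price by a factor
of at most $e^\eps$, and \One\ is $\eps$-JDP. If moreover
\begin{equation}\label{eq:size}
\min(n,V)\ \ge\ \frac{8}{\eps\rho}\,\ln\frac{7nV^2}{\beta\rho^2},
\end{equation}
then with probability at least $1-\beta\rho$ the output $S$ is feasible and
\[
W(S)\ge\OPT-\rho\min(n,V).
\]
\end{theorem}

\begin{theorem}[Approximate Truthfulness]\label{thm:truth}
In the lending model under \One, for every client $i$, every true demand $u_i$,
every strategy $Q_i$, and all strategies and requests of the other clients,
\[
\Pi_i(Q^*)\ge e^{-\eps}\,\Pi_i(Q_i).
\]
\end{theorem}

\subsection{Comparison with the Private Auction}

The hypotheses of \cite[Theorem 4]{DKNR} involve the auction's price increment
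$\alpha>0$ and the error $E$ of its counter. Written out, they are
\begin{equation}\label{eq:old}
\frac{\alpha V}{\rho}\le n\le\frac{V}{\alpha\rho},
\qquad
\min(n,V)\ge\frac{8E}{\rho},
\qquad\text{where}\quad
E=\frac{2\sqrt2\,V}{\eps\alpha\rho n}\,
\log\frac1\beta\,\Bigl(\log\frac{2V}{\alpha\rho}\Bigr)^{5/2}.
\end{equation}
We take $\log$ to base $2$; the base affects only constants that \cite{DKNR}
absorb in $\Omega(\cdot)$. They divide welfare by $V$ in their definitions and by
$n$ in their proof, so we cover both normalizations.

\begin{corollary}\label{cor}
Assume \eqref{eq:old}. There is an $(\eps,\beta)$-JDP rule that satisfies the
inequality of Theorem~\ref{thm:truth} and, with probability at least $1-\beta$,
outputs a feasible $S$ with
\[
\frac{W(S)}{Z}\ge\frac{\OPT}{Z}-\rho
\qquad\text{for both } Z=n \text{ and } Z=V .
\]
If $\beta\le1/2$, then \eqref{eq:old} implies \eqref{eq:size} and the rule is \One.
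\end{corollary}

This contains the guarantees of \cite[Theorems 4 and 5]{DKNR}. Their welfare bound
has an extra factor $1-\rho$ on $\OPT$. Their truthfulness bound has an extra
additive error, and may fail for a $\sqrt{\beta+(1-\beta)\rho}$ fraction of the
clients. As here, their allocation is guaranteed to be feasible with probability
$1-\beta$.

\section{A Multi-Round Allocation Mechanism}\label{sec:multi}

\subsection{Setting}

There are now $T$ rounds, each with a supply of $V$ shares. The demands $u_{it}$
are exogenous. A strategy $L_i$ is an arbitrary randomized rule that chooses the
request $r_{it}\in\{0,\dots,U\}$ from $u_{it}$ and client $i$'s own history of
requests, allocations, and payoffs. We allow it to depend on past prices as well.
The lender does not know the strategies. The truthful strategy $L^*$ always requests
$u_{it}$. With the other clients' strategies fixed, $\Pi_i(L_i)$ is the
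expectation of $\sum_t\min(s_{it},u_{it})$. Let $W_t$ and $\OPT_t$ be the achieved
and optimal welfare in round $t$ for the true valuations $\min(s,u_{it})/U$.

\subsection{Repeating the Rule}

Following \cite{DKNR}, the lender takes each request at face value. In round $t$
it runs \One$(\eps',\beta/T,\rho)$ with the point mass at $r_{it}$ as client $i$'s
posterior, where $\eps'>0$ solves
\begin{equation}\label{eq:comp}
\eps'\sqrt{2T\ln(1/\beta)}+T\eps'(e^{\eps'}-1)=\eps .
\end{equation}
For $\eps\le1$ and $\beta\le1/2$, this gives
$\eps'=\Theta\bigl(\eps/\sqrt{T\ln(1/\beta)}\bigr)$.

\begin{theorem}\label{thm:multi}
For every client $i$, every strategy $L_i$, and all strategies of the other clients,
\[
\Pi_i(L_i)\le e^{\eps}\,\Pi_i(L^*)+\beta UT .
\]
Suppose also that all clients are truthful and that \eqref{eq:size} holds with
$(\eps',\beta/T)$ in place of $(\eps,\beta)$. Then all $T$ allocations are feasible
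with probability at least $1-\beta$, and
\[
\E\sum_t W_t\ \ge\ (1-\rho)\,\E\sum_t\OPT_t-\rho T\min(n,V).
\]
\end{theorem}

The first bound implies that of \cite[Theorem 6]{DKNR}, which has $e^{2\eps}$ and
an additive error above $2\beta UT$, and covers a $1-\beta$ fraction of the
clients. The second, divided by $n$ or $V$, gives the bound of
\cite[Theorem 7]{DKNR}.

\begin{thebibliography}{HHRW16}

\bibitem[CSS11]{CSS} T.-H. H. Chan, E. Shi, and D. Song.
Private and continual release of statistics.
\emph{ACM Trans. Inf. Syst. Secur.}, 14(3), 2011.

\bibitem[DEK+20]{DEK} E. Diana, H. Elzayn, M. Kearns, A. Roth,
S. Sharifi-Malvajerdi, and J. Ziani.
Differentially private call auctions and market impact.
In \emph{EC}, 2020. arXiv:2002.05699.

\bibitem[DKNR19]{DKNR} E. Diana, M. Kearns, S. Neel, and A. Roth.
Optimal, truthful, and private securities lending. arXiv:1912.06202, 2019.

\bibitem[DRV10]{DRV} C. Dwork, G. N. Rothblum, and S. Vadhan.
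Boosting and differential privacy. In \emph{FOCS}, 2010.

\bibitem[GKNV09]{GKNV} K. Ganchev, M. Kearns, Y. Nevmyvaka, and J. Wortman Vaughan.
Censored exploration and the dark pool problem. In \emph{UAI}, 2009.

\bibitem[HHR+14]{HHRRW} J. Hsu, Z. Huang, A. Roth, T. Roughgarden, and Z. S. Wu.
Private matchings and allocations. In \emph{STOC}, 2014. arXiv:1311.2828.

\bibitem[HHRW16]{HHRW} J. Hsu, Z. Huang, A. Roth, and Z. S. Wu.
Jointly private convex programming. In \emph{SODA}, 2016. arXiv:1411.0998.

\bibitem[HZ18]{HZ18} Z. Huang and X. Zhu.
Near optimal jointly private packing algorithms via dual multiplicative weight
update. In \emph{SODA}, 2018. arXiv:1905.00812.

\bibitem[HZ19]{HZ19} Z. Huang and X. Zhu.
Scalable and jointly differentially private packing.
In \emph{ICALP}, 2019. arXiv:1905.00767.

\bibitem[JK26]{JK} B. Jacobsen and N. Kohli.
Privacy, prediction, and allocation. arXiv:2604.15596, 2026.

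\bibitem[KC82]{KC} A. S. Kelso and V. P. Crawford.
Job matching, coalition formation, and gross substitutes.
\emph{Econometrica}, 50(6), 1982.

\bibitem[KPRU14]{KPRU} M. Kearns, M. Pai, A. Roth, and J. Ullman.
Mechanism design in large games: Incentives and privacy. In \emph{ITCS}, 2014.

\bibitem[MT07]{MT} F. McSherry and K. Talwar.
Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem[Smi11]{Smi} A. Smith.
Privacy-preserving statistical estimation with optimal convergence rates.
In \emph{STOC}, 2011.

\end{thebibliography}

\appendix

\section{Proofs from Section~\ref{sec:fixed}}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:spend}}]
Let $d=d_i(p)$. For each $j\le d$ we have $p\le b_{ij}<m_{ij}$. Summing over these
$j$ gives $0\le pd\le v_i(d)-v_i(0)\le1$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:dual}}]
Let $S^*$ be an optimal feasible allocation and let $O=\{(i,j):1\le j\le s_i^*\}$,
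so that $|O|\le V$. Let $G=\{(i,j):b_{ij}\ge p\}$, so that $|G|=D(p)$. Since $G$
collects exactly the nonnegative terms $b_{ij}-p$, we have
$\sum_O(b_{ij}-p)\le\sum_G(b_{ij}-p)$. Using $b_{ij}<m_{ij}<b_{ij}+2/K$,
\[
\OPT-W(S(p))=\sum_O m_{ij}-\sum_G m_{ij}
\le\sum_O b_{ij}-\sum_G b_{ij}+\frac{2V}{K}
\le p\,(V-D(p))+\frac{2V}{K}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:fixed}}]
The payoff is the number of bids $b_{ij}$ with $j\le u_i$ and $b_{ij}\ge p$. By
\eqref{eq:bid}, $b_{ij}$ is a nondecreasing function of $m_{ij}$. By \eqref{eq:val},
every posterior has $m_{ij}\le1/U$, and the point mass at $u_i$ has $m_{ij}=1/U$
for all $j\le u_i$.
\end{proof}

\section{Proofs from Section~\ref{sec:private}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
\textbf{Privacy:} By Lemma~\ref{lem:spend}, changing $v_i$ changes each value of
$h$ by at most $1$, and hence each value of $c$ by at most $1$. So each weight, and
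also the sum of the weights, changes by a factor of at most $e^{\eps/2}$. The
probability of each price therefore changes by a factor of at most $e^\eps$. The
other clients' allocations are determined by the price and their own valuations,
so the rule is $\eps$-JDP.

\medskip\noindent
\textbf{Accuracy:} Since $N\le7nV^2/\rho$, condition \eqref{eq:size} gives
$4\Delta\le\rho\min(n,V)$. All bids are below $1$, so
$h(0)=0<\Delta<V+1=h(1)$. The least $p\in P$ with $h(p)\ge\Delta$ therefore has
$c(p)\le0$, and weight at least $1$. The prices with $c(p)\ge\Delta$ have total
weight at most $Ne^{-\eps\Delta/2}=\beta\rho$. So with probability at least
$1-\beta\rho$ the chosen price has $c(p)<\Delta$, that is,
\[
h(p)>0\qquad\text{and}\qquad h(p-\eta)<2\Delta .
\]
The first inequality gives $D(p)<V+1$, so $S(p)$ is feasible. The bids are distinct
multiples of $\eta$, so $D(p-\eta)\le D(p)+1$, and the second inequality gives
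\[
(p-\eta)\,(V-D(p))\le h(p-\eta)<2\Delta .
\]
Thus $p\,(V-D(p))\le2\Delta+\eta V\le 2\Delta+V/K$. By Lemma~\ref{lem:dual},
\[
\OPT-W(S(p))\le2\Delta+\frac{3V}{K}\le2\Delta+\frac\rho2\le\rho\min(n,V).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:truth}}]
Fix a request $r_i$ drawn from $Q_i(\cdot\mid u_i)$. Let $\pi(p)$ be the resulting
probability of the price $p$, and $f(p)$ client $i$'s payoff at that price. Define
$\pi^*$ and $f^*$ in the same way for $Q^*$. Theorem~\ref{thm:main} gives
$\pi\le e^\eps\pi^*$, and Lemma~\ref{lem:fixed} gives $0\le f\le f^*$. Hence
\[
\sum_p\pi(p)f(p)\le e^\eps\sum_p\pi^*(p)f^*(p)=e^\eps\,\Pi_i(Q^*).
\]
The average of the left side over $r_i$ is $\Pi_i(Q_i)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor}}]
Suppose $\beta\le1/2$, and put $M=2V/(\alpha\rho)$. The first condition of
\eqref{eq:old} gives $n\le M/2$ and $\alpha\le1$, whence $V/\rho\le M/2$. So
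$7nV^2/\rho^2\le M^3$. Both $x=\log M$ and $y=\log(1/\beta)$ are at least $1$, as
is $V/(\alpha\rho n)$. Therefore
\[
\ln\frac{7nV^2}{\beta\rho^2}\le(3x+y)\ln2\le(4\ln2)\,xy\le2\sqrt2\,xy\le\eps E .
\]
Now $\min(n,V)\ge8E/\rho$ implies \eqref{eq:size}, and
Theorems~\ref{thm:main} and~\ref{thm:truth} give the claim.

The case $\beta>1/2$ is degenerate. Toss a fair coin, and on tails allocate nothing.
On heads use the greedy rule of \cite{GKNV,DKNR}: list the pairs $(i,j)$ with
$m_{ij}\ge0$ by decreasing $m_{ij}$, breaking ties lexicographically, and grant the
first $V$ (or all, if there are fewer). This rule is $(0,1/2)$-JDP. On heads it is
optimal, because it takes the largest marginal values and each client's granted
pairs form an initial segment. In the lending model, $(i,j)$ is granted on heads
exactly when at most $V-j$ pairs of other clients precede it. This condition is
monotone in $m_{ij}$, so the rule is exactly truthful by the proof of
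Lemma~\ref{lem:fixed}.
\end{proof}

\section{Proofs from Section~\ref{sec:multi}}

We use the advanced composition theorem in the following form.

\begin{theorem}[\cite{DRV}]\label{thm:drv}
Let $\pi,\pi^*$ be distributions with full support on $P^T$, where $P$ is finite.
Suppose that, given any prefix, the conditional probabilities of each next entry
under $\pi$ and $\pi^*$ are within a factor $e^{\eps'}$ of each other. If
\eqref{eq:comp} holds, then $\pi(B)\le e^\eps\pi^*(B)+\beta$ for every
$B\subseteq P^T$.
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:multi}}]
Condition on all demands and on all of the clients' random coins. These are
independent of the lender's coins, and the theorem follows by averaging the
conditional bounds.

\medskip\noindent
\textbf{Truthfulness:} A client's allocation depends only on her own request and
the price. By induction on $t$, the round-$t$ request of each client is then a
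function of $p_1,\dots,p_{t-1}$ that does not depend on anyone else's strategy. Let
$\pi$ and $\pi^*$ be the distributions of $(p_1,\dots,p_T)$ when client $i$ plays
$L_i$ and $L^*$, respectively. Given the same earlier prices, the two inputs to
round $t$ can differ only in client $i$'s request. By Theorem~\ref{thm:main}, the
hypothesis of Theorem~\ref{thm:drv} holds.

Let $F(p_1,\dots,p_T)\in[0,UT]$ be client $i$'s total payoff at these prices if she
is truthful. By Lemma~\ref{lem:fixed}, applied in each round, her total payoff under
$L_i$ at the same prices is at most $F$. So her expected payoff under $L_i$ is at most
\[
\E_\pi F=\int_0^{UT}\pi(F>z)\,dz
\le\int_0^{UT}\bigl(e^\eps\pi^*(F>z)+\beta\bigr)\,dz
=e^\eps\,\E_{\pi^*}F+\beta UT,
\]
and $\E_{\pi^*}F$ is her expected payoff under $L^*$.

\medskip\noindent
\textbf{Optimality:} With truthful clients, each round is run on the true
valuations. By Theorem~\ref{thm:main} and a union bound, with probability at least
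$1-\beta\rho$ all rounds are feasible and
$\sum_tW_t\ge\sum_t\OPT_t-\rho T\min(n,V)$. This probability is at least $1-\beta$
and at least $1-\rho$. Since welfare is nonnegative, the bound on the expectation
follows, even if every other outcome is counted as zero.
\end{proof}

\end{document}
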